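# On the Ordering Time of Kohonen's Self-Organizing Map with Decreasing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-organizing map is a classical online algorithm for unsupervised learning. Cottrell and Fort (1987) proved that the one-dimensional map orders its weights almost surely when the step size is constant. They conjectured that step sizes of order $1/\log t$ still suffice. We prove this conjecture for a general class of neighborhood functions. We also show that the rate is sharp in the original model, with two neighbors and uniform inputs. For every number of units $n\ge 12$ this model has a stable folded equilibrium, which can trap the map forever under faster schedules. Wide Gaussian neighborhoods remove the obstruction. For them, every small nonincreasing schedule with divergent sum orders the map, and the expected sum of step sizes needed is $O(\log n)$, which is optimal.

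## 1 Introduction

The self-organizing map (SOM) of Kohonen (1982) is a standard tool for clustering and visualizing data. It attaches a weight to each unit of a lattice and trains the weights online, so that adjacent units come to represent similar inputs. We study the one-dimensional map, with weights $X_t(1),\dots,X_t(n)$ and i.i.d. inputs $\omega_t$ from a law $\mu$ on $[0,1]$. Each iteration selects a *winner* and moves it and its neighbors toward the input:
$$
c_{t+1}=\arg\min_i|\omega_{t+1}-X_t(i)|,\qquad
X_{t+1}(i)=X_t(i)+\eta_{t+1}\,h(|i-c_{t+1}|)\,\big(\omega_{t+1}-X_t(i)\big). \tag{1.1}
$$
Here $\eta_t$ is the step size and $h$ is the neighborhood function. Two standard choices are the Gaussian and the *two-neighbor rule*, where $h(0)=h(1)=1$ and $h=0$ elsewhere.

The map has organized itself when $X_t(i)$ is monotone in $i$. Proving that this happens is delicate, because (1.1) is in general not a stochastic gradient method (Erwin et al., 1992a).

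The existing theory has two parts that do not fit together. The almost sure ordering theorems need a constant step size. The almost sure convergence theorems need a vanishing step size, and they assume that the map is already ordered. The survey of Cottrell, Fort and Pagès (1998, Section 3.1) notes that no almost sure ordering result is known for vanishing step sizes. It also records the conjecture of Cottrell and Fort that ordering occurs for step sizes of order $1/\log t$. To our knowledge the conjecture has remained open.

This leaves two questions. How fast may the step size decrease without losing self-organization, and how long does self-organization take? We give three answers.

1. **Logarithmic step sizes suffice.** If $\liminf\eta_t\log t$ is large enough, the map becomes ordered almost surely from every initial state (Theorem 3.2).
2. **They are also necessary.** For the two-neighbor rule with uniform inputs and any $n\ge12$, small step sizes with small $\limsup\eta_t\log t$ fail with positive probability. With a small constant step size $\eta$, the worst-case expected ordering time is $e^{\Theta(1/\eta)}$ (Theorem 4.2).
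3. **Wide neighborhoods order quickly.** For a wide enough Gaussian, the expected sum of the step sizes used before ordering is $O(\log n)$ (Theorem 5.2). For a Gaussian whose width is any fixed fraction of $n$, a constant step size orders the map in $O(\log n)$ expected iterations (Theorem 5.4). The dependence on $n$ is optimal in both cases.

### 1.1 Preliminaries and Problem Setup

Throughout, $n\ge3$, the law $\mu$ has no atoms, $1=h(0)\ge h(1)\ge\dots\ge0$, and the step sizes are deterministic with $0<\eta_t\le1/2$. The initial weights are distinct points of $(0,1)$. Almost surely, the weights then stay distinct and every winner is unique.

We write $\eta_{s:t}=\sum_{i=s}^t\eta_i$, and $\mathbb P_t,\mathbb E_t$ for conditioning on the first $t$ iterations. A unit is *above* another if its weight is larger. We often use $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

**Definition 1.1 (Ordering time).** A state is *ordered* if its weights are strictly monotone in the index, and *disordered* otherwise. The ordering time is $\tau=\inf\{t\ge0:X_t\text{ is ordered}\}$.

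One iteration multiplies $X(i)-\omega$ by $1-\eta h(|i-c|)>0$. This gives the following property.

> **(P)** No weight crosses the input. Of two units on the same side of the input, the nearer one stays nearer if its value of $h(|\cdot-c|)$ is at least as large.

In particular an ordered map stays ordered, even if $h$ is changed later.

### 1.2 Organization

Section 2 reviews earlier work. Section 3 proves the conjecture, and Section 4 shows that its rate is sharp. Section 5 treats Gaussian neighborhoods, and Section 6 lists what remains open. The technical lemmas of Sections 4 and 5 are proved in the appendices.

## 2 Related Works

For constant step sizes, Cottrell and Fort (1987) proved almost sure ordering with two neighbors and uniform inputs. Bouton and Pagès (1993) treated more general inputs. Erwin et al. (1992a), Flanagan (1996) and Sadeghi (1998) treated more general neighborhoods. These proofs exhibit a sequence of inputs that orders the map and has positive probability.

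We use the same device in Theorems 3.2 and 5.4. For decreasing step sizes it needs an additional uniformity. The sequence must use a bounded sum of step sizes, and each of its inputs must have probability bounded below, however small the step size and however close together the weights. Without this, one obtains ordering only with positive probability (Cottrell et al., 1998).

Convergence after ordering is studied by Fort and Pagès (1995) and Benaïm, Fort and Pagès (1998). Erwin et al. (1992b) found metastable disordered states for narrow Gaussians. They argued that wide Gaussians have only ordered stationary states, and they measured ordering times by simulation. Sections 4 and 5 give rigorous counterparts of these observations. We know of no earlier bound on the ordering time that is polynomial in $n$.

Logarithmic schedules are familiar from simulated annealing and stochastic approximation (Hajek, 1988; Kushner, 1987), and the exit estimate in Section 4 is of that standard kind. The role of noise in leaving unstable equilibria goes back at least to Pemantle (1990). For Langevin dynamics near saddle points, Chen, Du and Tong (2020) use a drift inequality to bound the expected sum of step sizes up to a hitting time. Section 5 uses the same accounting, with a potential constructed for (1.1).

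## 3 Ordering with Logarithmic Step Sizes

**Assumption 3.1.** Every subinterval of $[0,1]$ of positive length has positive $\mu$-measure. Moreover, $h(r)>h(r+1)$ for some $1\le r\le(n-1)/2$.

The condition on $h$ holds for the two-neighbor rule, for all Gaussians, and for step functions of any radius between $1$ and $(n-1)/2$. We take $r$ minimal, so that $h(1)=\dots=h(r)$.

**Theorem 3.2.** Under Assumption 3.1 there are $T<\infty$ and $p\in(0,1)$, depending only on $n,h,\mu$, such that for every initial state and all step sizes,
$$
\mathbb P_t(\tau\le t')\ge p^{\,t'-t}\qquad\text{whenever }\eta_{t+1:t'}\ge T. \tag{3.1}
$$
Consequently:

- If $\liminf\eta_t\log t>T\log(1/p)$, then $\tau<\infty$ almost surely.
- If $\eta_t\equiv\eta$, then $\mathbb E\tau\le e^{C/\eta}$, where $C$ depends only on $T$ and $p$.

### 3.1 Warm Up: A Sorting Game

Suppose that the same input, with winner $c$, is presented many times. Units with different values of $h(|\cdot-c|)$ approach it at different exponential rates. This suggests an operation on the vertical order of the units, which we call a *move at $c$*:

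> The units above $c$ stay above it, and those below stay below. On each side they are rearranged so that larger values of $h(|\cdot-c|)$ are nearer to $c$. Units with equal values keep their relative order.

**Lemma 3.3.** Every vertical order can be made monotone in at most $4n$ moves.

*Proof.* *Step 1: bring an end unit to the top.* Let $b$ be the top unit. Reversing the indices if necessary, assume $b\le(n+1)/2$. Then $b+r+1\le n$, unless $n=2r+1$ and $b=r+1$. In that case assume by symmetry that unit $1$ is above unit $n$. A move at $n$ puts unit $1$ above every $i\ge r+1$, so the new top index is at most $r$.

Now let $1<b\le n-r-1$, and put $c'=b+r+1$ and $c''=b+r$. We claim that the moves at $b$, $c'$, $c''$ leave $b-1$ above every $i\ge b$.

After the move at $b$, the units are sorted by $h(|\cdot-b|)$. Hence $b-1,\dots,b+r$ are above every $i\ge c'$. Let $J$ be the set of $i\ge b$ that are not below $c'$ at this point. Each $i\in J$ has $h(i-b)\ge h(r+1)$. For $c\in\{c',c''\}$ we have $|i-c|\le\max\{i-b,r+1\}$, and so
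$$
h(|i-c|)\ge h(r+1)\ge h(|b-1-c|),\qquad i\in J.
$$
The first inequality is strict when $|i-c|\le r$.

The move at $c'$ therefore leaves $b-1$ above every member of $J\setminus\{b\}$, including $c''$. The move at $c''$ preserves this and also puts $b-1$ above $b$. The units $i\ge b$ outside $J$ stay below $c''$ during both moves. This proves the claim, and repeating it brings unit $1$ to the top.

*Step 2: move at $1,2,\dots,n$ in turn.* Call a pair $i<k$ *inverted* if $i$ is below $k$. Call $c$ *good* if it belongs to no inverted pair whose indices differ by more than $r$. Unit $1$ is good.

A move at a good unit $c$ creates no inversion. Indeed, suppose that it inverts a pair $i<k$ lying below $c$. Then $h(|k-c|)>h(|i-c|)$, which forces $i<c-r$. So $(i,c)$ was inverted, a contradiction. The case of a pair above $c$ is symmetric.

After such a move, no pair with exactly one member in $[c-r,c+r]$ is inverted. The outside member is on the correct side of $c$, and it ends farther from $c$ than all inside members on that side.

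It follows by induction that $c+1$ is good when its turn comes. The only pair not covered by the last paragraph is $(c-r,c+1)$, and $c-r$ was good earlier. Finally, each pair $(i,i+1)$ has exactly one member in the window of $i-r$ if $i>r$, and in the window of $i+r+1\le n$ otherwise. So no adjacent pair is inverted at the end. ∎

### 3.2 Discrete Time Analysis

A unit squeezed between two others may have an arbitrarily small chance of winning. So not every move is available at a bounded cost, and we must track the gaps between weights.

Add two fixed dummy units at $0$ and $1$. For a winner $c$, write $h_i=h(|i-c|)$, with $h_i=0$ for the dummies. A partition of the $n+2$ units is *$\delta$-separated* if the convex hulls of the weights in different classes are at distance at least $\delta$. A real unit is *exposed* if it borders one of the gaps between classes.

**Lemma 3.4.** For each $\delta\in(0,1]$ there are $T_\delta,\theta_\delta>0$ with the following property. Suppose a partition is $\delta$-separated and $c$ is exposed. Then there is an interval $I\subset[0,1]$ of length $\theta_\delta$ such that any run of inputs from $I$, with step sizes summing to a value in $[T_\delta,T_\delta+1]$, performs the move at $c$. Afterwards, the partition refined by the values $h_i$ is $\theta_\delta$-separated.

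*Proof.* Let $g$ be the smallest positive difference among $0,h(0),\dots,h(n-1)$. Set
$$
T_\delta=g^{-1}\log(8/\delta),\qquad \Pi_*=e^{-2(T_\delta+1)},\qquad \theta=\theta_\delta=\Pi_*\delta/100 .
$$
Let $w$ be the current state, and assume by symmetry that the gap lies above $c$. Take $x=w_c+\delta/4$ and $I=[x,x+\theta]$. As long as $c$ wins,
$$
X(i)-x=\Pi_i(w_i-x)+e_i,\qquad \Pi_i=\prod_t(1-\eta_th_i)\ge\Pi_c\ge\Pi_*,\qquad 0\le e_i\le\theta,
$$
where $\Pi_i$ and $e_i$ depend on $i$ only through $h_i$.

In particular no unit enters $I$. The units below $c$ stay below it by (P). A point of $I$ is within $\Pi_c\delta/4+\theta$ of $X(c)$, and it is at least $3\Pi_c\delta/4-\theta$ from every unit above. So $c$ keeps winning.

Now compare two units at the end of the run.

- If they are on opposite sides of $I$, they are at least $\theta$ apart.
- If they are on the same side and $h_i=h_k$, their difference has been multiplied by $\Pi_i\ge\Pi_*$.
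- If they are on the same side and $h_i>h_k$, then $\Pi_i\le e^{-gT_\delta}\Pi_k=\Pi_k\delta/8$, while $|w_k-x|\ge\delta/4$. So $k$ is farther from $x$ than $i$, by at least $\Pi_*\delta/8-\theta\ge\theta$.

These three cases give both claims. ∎

**Lemma 3.5.** Suppose a $\delta$-separated partition puts the dummies in different classes, and some class is not a singleton. Then the move at some exposed unit strictly refines the partition.

*Proof.* Suppose not, so that $h_i$ is constant on classes for every exposed winner. A class containing a dummy and a real unit would contain an exposed unit, whose move separates it from the dummy. So the dummies are singletons, and both extremes of every other class are exposed.

Some class therefore contains two exposed units $c<c'$. Given any real unit $i$, choose an exposed unit $k$ in its class. Then
$$
h(|i-c|)=h(|k-c|)=h(|k-c'|)=h(|i-c'|),
$$
where the three equalities use the winners $c$, $k$ and $c'$. Hence $[c-r,c+r]$ and $[c'-r,c'+r]$ contain the same units. This requires $c'\le r+1$ and $c+r\ge n$. Thus $n\le2r$, a contradiction. ∎

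*Proof of Theorem 3.2.* Cutting at the largest gap gives a partition into two classes that is $\delta_0$-separated, with $\delta_0=1/(n+1)$. By Lemmas 3.4 and 3.5, at most $n$ moves at exposed units refine it into singletons. All real units are exposed from then on, so at most $4n$ further moves order the map by Lemma 3.3.

Put $\delta_{k+1}=\theta_{\delta_k}$ and $T=\sum_{k<5n}(T_{\delta_k}+1)$. Let $p>0$ be the least $\mu$-measure of a subinterval of $[0,1]$ of length $\delta_{5n}$. The prescribed runs end by time $t'$, and each prescribed input has conditional probability at least $p$. This proves (3.1).

Suppose $\eta_t\ge A/\log t$ for large $t$, with $A>T\log(1/p)$. Divide $(N,2N]$ into blocks of length $L=\lceil T\log(2N)/A\rceil$. For large $N$, (3.1) gives
$$
\mathbb P(\tau>2N)\le\exp\big(-\lfloor N/L\rfloor\,p^L\big),\qquad p^L\ge p\,(2N)^{-T\log(1/p)/A},
$$
so this probability tends to zero. For a constant step size, blocks of length $L=\lceil T/\eta\rceil$ give $\mathbb E\tau\le Lp^{-L}$. ∎

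## 4 Necessity of Logarithmic Step Sizes

In this section the inputs are uniform and $h$ is the two-neighbor rule.

### 4.1 Warm Up: A Folded Equilibrium

Let $V_i$ be the set of inputs won by unit $i$, with $V_0=V_{n+1}=\emptyset$. Let $M_i(w)$ and $\Gamma_i(w)$ be the length and the centroid of $V_{i-1}\cup V_i\cup V_{i+1}$. Then
$$
\mathbb E_tX_{t+1}=X_t+\eta_{t+1}F(X_t),\qquad F_i(w)=M_i(w)\big(\Gamma_i(w)-w_i\big).
$$
We look for a zero of $F$ in which the string runs to the right end of the interval and then turns back. With $j=n-5$, the vertical order is
$$
w_1<\dots<w_j<w_{j+5}<w_{j+1}<w_{j+4}<w_{j+3}<w_{j+2}. \tag{4.1}
$$
Unit $j+1$ is squeezed between the last two units. It rarely wins, so its pull on unit $j+2$ is too weak to undo the fold. Appendix A makes this precise.

**Lemma 4.1.** Let $n\ge12$. There are a state $w^*$, a positive definite quadratic form $Q$ in $w-w^*$, and constants $q,\kappa>0$ such that every $w$ with $Q(w)\le q$ satisfies (4.1) and
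$$
\langle\nabla Q(w),F(w)\rangle\le-\kappa Q(w).
$$

### 4.2 Lower Bound on the Ordering Time

**Theorem 4.2.** For every $n\ge12$ there are $c_0>0$ and a nonempty open set of initial states from which the following hold.

- If $\sup\eta_t\le c_0$ and $\limsup\eta_t\log t\le c_0$, then $\mathbb P(\tau=\infty)>0$.
- If $\eta_t\equiv\eta\le c_0$, then $\mathbb E\tau\ge e^{c_0/\eta}$.

Consider independent uniform initial weights and $\eta_t=\min\{1/2,A/\log(t+2)\}$. By Theorems 3.2 and 4.2, ordering is almost sure when $A$ is large and fails with positive probability when $A$ is small. Every nonincreasing square-summable schedule with $\eta_1\le c_0$ can also fail.

*Proof.* Write $Q_t=Q(X_t)$. By Lemma 4.1 there is a constant $K$ such that, when $Q_t\le q$,
$$
\mathbb E_tQ_{t+1}\le(1-\kappa\eta_{t+1})Q_t+K\eta_{t+1}^2,\qquad |Q_{t+1}-Q_t|\le K\eta_{t+1}. \tag{4.2}
$$
Take $c_0$ so small that $\kappa c_0\le1$ and $Kc_0\le\min\{q/3,\kappa q/6\}$. On $\{q/3\le Q_t\le q\}$ the drift is then at most $-\kappa q\eta_{t+1}/6$.

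Let $\bar\eta_s=\sup_{t\ge s}\eta_t$ and $\lambda=\min\{1/K,\kappa q/(6K^2)\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\lambda Q_t/\bar\eta_s)$, $t\ge s$, is a supermartingale while $Q_t\in[q/3,q]$.

If $Q_{s-1}\le q/3<Q_s$, then $Q_s\le2q/3$. The probability of exceeding $q$ before returning to $[0,q/3]$ is therefore at most $e^{-c_1/\bar\eta_s}$, where $c_1=\lambda q/3$. The map cannot become ordered until $Q$ exceeds $q$. Hence
$$
\mathbb P_t(\tau\le N)\le\sum_{t<s\le N}e^{-c_1/\bar\eta_s}\qquad\text{on }\{Q_t\le q/3\}. \tag{4.3}
$$

Start from $Q_0<q/3$. For a constant step size, (4.3) gives $\mathbb E\tau\ge\frac14e^{c_1/\eta}$. This implies the second claim after reducing $c_0$.

For the first claim take $c_0\le c_1/3$. Then the infinite series in (4.3) converges, and its tail is below $1/2$ for some $t$. By (4.2), $Q_s\le q/3$ implies $\mathbb E_sQ_{s+1}\le q/3$, and hence $\mathbb P_s(Q_{s+1}\le q/3)>0$. So $\mathbb P(Q_t\le q/3)>0$, and the claim follows. ∎

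## 5 Ordering Time with Wide Neighborhoods

Place unit $i$ at $u_i=(i-1)/(n-1)$ and take
$$
h(|i-c|)=H(u_i-u_c),\qquad H(u)=e^{-\gamma u^2/2}.
$$
The width of this neighborhood is $(n-1)/\sqrt\gamma$ units. Let $\bar\omega$ and $\sigma^2$ be the mean and variance of $\mu$, and put $\beta=\mathbb E(\omega-\bar\omega)_+\ge\sigma^2/2$.

Choose a smooth function $w_0:[0,1]\to[0,1]$ with $w_0(u_i)=X_0(i)$ whose first three derivatives are $O(n^3)$. Update it by
$$
w_{t+1}(u)=w_t(u)+\eta_{t+1}H(u-u_{c_{t+1}})\big(\omega_{t+1}-w_t(u)\big).
$$
Then $w_t(u_i)=X_t(i)$ for all $t$. This profile flattens whatever the inputs are.

**Lemma 5.1.** For every $\gamma>0$ there is $C_\gamma$ such that $\|w_t'\|_\infty\le2\gamma e^{\gamma/2}$ whenever $\eta_{1:t}\ge C_\gamma\log n$. There is also an absolute constant $C$ such that, if $\gamma\le1$ and $\eta_{1:t}\ge C\log(n/\gamma)$,
$$
\|w_t'\|_\infty\le C\gamma,\qquad \|w_t''\|_\infty\le C\gamma,\qquad\|w_t'''\|_\infty\le C\gamma^2. \tag{5.1}
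$$

### 5.1 Warm Up: A Continuous Time Heuristic

This subsection is motivation only. When $\gamma$ is small, the weights gather near $\bar\omega$, and most inputs are won by the bottom unit $a$ or the top unit $b$. The mean dynamics of the slope is then roughly
$$
\partial_tw'=-w'+\beta\gamma(u_b-u_a).
$$
The forcing tilts the profile in the direction that drives $a$ and $b$ further apart. So the flat profile is unstable, and leaving it produces an ordered state.

The forcing can be as weak as $\gamma/n$ when $a$ and $b$ are adjacent. There the noise helps. Fluctuations of the inputs bend the profile into a parabola, and the top and bottom of a parabola are far apart. The potential below combines the two effects.

### 5.2 Discrete Time Analysis

**Theorem 5.2.** There are $c_0,C_0>0$, depending only on $\sigma^2$, such that the following holds. Suppose $\gamma\le c_0$ and the step sizes are nonincreasing with $\eta_1\le c_0$. Then, from every initial state,
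$$
\mathbb E\,\eta_{1:\tau}\le C_0\log(n/\gamma),\qquad\text{and hence}\qquad \mathbb P(\tau>N)\le\frac{C_0\log(n/\gamma)}{\eta_{1:N}}.
$$

In particular, ordering is almost sure whenever $\sum\eta_t=\infty$. For $\eta_t=\eta_1t^{-\alpha}$ with $0\le\alpha<1$, the map is ordered with probability at least $1-\rho$ after $\big(C_0\log(n/\gamma)/(\rho\eta_1)\big)^{1/(1-\alpha)}$ iterations. By (P), the neighborhood can then be narrowed without losing the order.

Let $t_0$ be the first time at which $\eta_{1:t}\ge C\log(n/\gamma)$. For the profile $w=w_t$, with bottom unit $a$ and top unit $b$, define
$$
R=w(u_b)-w(u_a),\quad s=|u_b-u_a|,\quad z=w(0)-\bar\omega,\quad k=\frac{w''(0)}\gamma,\quad y=\frac{\|w'''\|_{L^2}}\gamma .
$$
Put $q=z^2+k^2$ and $\nu^2=s^2+q+y^2$. The potential is
$$
\Psi_t=R/\gamma+A(2k^2+kz)-B(q^2+y^2).
$$
By (5.1), both $\nu$ and $\Psi_t$ are bounded for $t\ge t_0$, uniformly in $n$ and $\gamma$.

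**Lemma 5.3.** There are $A,B,c_0,c_1,C_1>0$, depending only on $\sigma^2$, with the following property. Suppose $t_0\le t<\tau$, $\gamma\le c_0$ and $\eta=\eta_{t+1}\le c_0$. Then $|\Psi_t|\le C_1\nu^2$, and $\Psi_{t+1}-\Psi_t\ge\Delta$ for a random variable $\Delta$ satisfying
$$
\mathbb E_t\Delta\ge c_1\eta(\nu^2+\eta),\qquad \Delta^2\le C_1\eta^2(\nu^2+\eta).
$$

Lemmas 5.1 and 5.3 are proved in Appendix B.

*Proof of Theorem 5.2.* If $t_0=\infty$ the bound is immediate. Otherwise, for a large constant $M$, let
$$
\delta_t=M(\eta_{t+1}+n^{-2}),\qquad G_t(x)=\operatorname{arsinh}(x/\delta_t).
$$
We have $G_t'(x)=(x^2+\delta_t^2)^{-1/2}$ and $|G_t''|\le G_t'/\delta_t$.

Fix $t_0\le t<\tau$. For large $M$ we have $|\Delta|\le\delta_t$, so monotonicity and Taylor's formula give
$$
\mathbb E_tG_t(\Psi_{t+1})-G_t(\Psi_t)\ge G_t'(\Psi_t)\,\mathbb E_t\Big[\Delta-\frac{2\Delta^2}{\delta_t}\Big]\ge\frac{c_1}2\cdot\frac{\eta_{t+1}(\nu^2+\eta_{t+1})}{|\Psi_t|+\delta_t}\ge c_2\eta_{t+1}.
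$$
The last step uses $|\Psi_t|\le C_1\nu^2$ and $n^{-2}\le s^2\le\nu^2$.

Next, $|G_{t+1}-G_t|\le\log(\delta_t/\delta_{t+1})$ pointwise. These bounds sum to at most $\log(1+n^2)$, because the step sizes are nonincreasing. Also $|G_t(\Psi_t)|=O(\log n)$ for all $t\ge t_0$.

Summing the drift up to $\tau\wedge N$ and letting $N\to\infty$ gives $\mathbb E\sum_{t_0<t\le\tau}\eta_t=O(\log n)$. Adding $\eta_{1:t_0}$ proves the first bound. Markov's inequality gives the second. ∎

For narrower Gaussians we keep the logarithmic dependence on $n$, at the price of an exponential dependence on $1/\eta$.

**Theorem 5.4.** Let $\gamma>0$ be arbitrary, and let $\mu$ satisfy Assumption 3.1. Then (3.1) holds for all $t$ with $\eta_{1:t}\ge C_\gamma\log n$, with $T$ and $p$ depending only on $\gamma$ and $\mu$. In particular, for a constant step size,
$$
\mathbb E\tau\le C\eta^{-1}\log n+e^{C/\eta},\qquad C=C(\gamma,\mu).
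$$

The proof is in Appendix B.3. The factor $\log n$ cannot be removed from either theorem.

**Proposition 5.5.** Suppose some increment $X_0(i+1)-X_0(i)$ is at least $1/2$ and another is at most $-1/2$. Then
$$
\eta_{1:\tau}\ge\frac12\log\frac{n-1}{2\gamma e^{\gamma/2}}\qquad\text{on }\{\tau<\infty\}.
$$

*Proof.* One iteration multiplies an increment by a factor in $[1-\eta,\,1-\eta e^{-\gamma/2}]$ and adds a term of size at most $\eta\gamma/(n-1)$. The added terms contribute at most $\gamma e^{\gamma/2}/(n-1)$ in total. So both increments keep their signs as long as $\frac12e^{-2\eta_{1:t}}$ exceeds this number. ∎

Independent uniform initial weights satisfy the hypothesis with probability tending to one as $n\to\infty$.

## 6 Conclusion and Discussions

For the original one-dimensional map with at least twelve units, $1/\log t$ is the critical order of the step size for self-organization. A wide Gaussian neighborhood lifts this restriction and orders the map with a logarithmic total step size. This supports the common practice of beginning training with a wide neighborhood.

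The constants in Theorems 3.2 and 4.2 do not match, and we have not identified a critical constant. We also do not know whether the two-neighbor rule with a fixed step size orders the map in time polynomial in $n$. Our arguments use the order of the real line and do not address higher-dimensional lattices.

## Appendix A. Technical Proofs for the Folded Equilibrium

We prove Lemma 4.1. The algorithm commutes with affine changes of coordinates, so we may take the inputs uniform on $[-L,1]$, with $L$ chosen below. Recall that $j=n-5\ge7$.

### A.1 Existence

Write $x_i=w_{j+i}$ for $1\le i\le5$, and set $w_j=-x_5$. Under (4.1), the last seven cells from left to right are as follows.

| Unit | $j-1$ | $j$ | $j+5$ | $j+1$ | $j+4$ | $j+3$ | $j+2$ |
|---|---|---|---|---|---|---|---|
| Cell | $[-D,-\ell]$ | $[-\ell,0]$ | $[0,y_1]$ | $[y_1,y_2]$ | $[y_2,y_3]$ | $[y_3,y_4]$ | $[y_4,1]$ |

Here $y_1=\frac{x_5+x_1}2$, $y_2=\frac{x_1+x_4}2$, $y_3=\frac{x_4+x_3}2$ and $y_4=\frac{x_3+x_2}2$. Let $m=\frac{x_4-x_5}2$ and $z=\frac{y_1+y_2}2$ be the length and midpoint of $V_{j+1}$. The equations $w_i=\Gamma_i(w)$ for $i\ge j$ are
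$$
x_3=\frac{1+y_2}2,\qquad x_2=\frac{(1-y_3^2)/2+mz}{1-y_3+m},\qquad D=x_5+\sqrt{x_4x_5+(x_4-x_5)z}, \tag{A.1}
$$
$$
x_5=\frac{y_3^2/2-mz}{y_3-m},\qquad x_4=\frac{y_4^2/2-mz}{y_4-m},\qquad x_1=\frac{(1-y_4^2)/2+mz-\ell^2/2}{1-y_4+m+\ell}. \tag{A.2}
$$

**The ordered part.** Let $\rho_1=0$ and $\rho_{i+1}=1/(1+\rho_i)$. Given $0<\ell<D$, define cell lengths by $m_j=\ell$, $m_{j-1}=D-\ell$ and
$$
m_{i-1}=\rho_im_i+\frac{\rho_i}{1+\rho_i}m_{i+1},\qquad i=j-1,\dots,1.
$$
Then $m_1,\dots,m_j$ are positive and $m_0=0$. Combining two consecutive relations gives
$$
m_{i-1}+2m_i=2m_{i+1}+m_{i+2},\qquad 1\le i\le j-2. \tag{A.3}
$$

Lay out consecutive intervals $V_1,\dots,V_j$ of these lengths, ending at $0$. This defines $L$. For $i<j$, let $w_i$ be the midpoint of $V_{i-1}\cup V_i\cup V_{i+1}$. These weights increase with $i$, and (A.3) says that $(w_i+w_{i+1})/2$ is the right endpoint of $V_i$ for $i\le j-2$.

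The same holds for $i=j-1$ exactly when $4\ell=2x_5+D+m_{j-2}$, that is,
$$
\ell=\frac{2x_5+(1+\rho)D}{4+\rho^2/(1+\rho)},\qquad \rho=\rho_{j-1}. \tag{A.4}
$$
Since $\rho_6=5/8$ and the recursion preserves $[8/13,5/8]$, the number $\rho$ lies in that interval.

**The fold.** Let $(x_5,x_1,x_4)$ range over the box
$$
[0.246,0.249]\times[0.308,0.317]\times[0.346,0.349].
$$
Define the other quantities by the formulas above, using (A.1) and (A.4). Each formula is monotone in each argument on the ranges involved. Evaluating at endpoints gives, in turn:

| Quantity | Range | Quantity | Range |
|---|---|---|---|
| $y_1$ | $[0.277,0.283]$ | $y_3$ | $[0.5047,0.5078]$ |
| $y_2$ | $[0.327,0.333]$ | $x_2$ | $[0.7099,0.7140]$ |
| $m$ | $[0.0485,0.0515]$ | $y_4$ | $[0.6867,0.6903]$ |
| $z$ | $[0.302,0.308]$ | $D$ | $[0.5855,0.5921]$ |
| $x_3$ | $[0.6635,0.6665]$ | $\ell$ | $[0.3389,0.3449]$ |

The right-hand sides of (A.2) for $x_5$, $x_1$ and $x_4$ then lie in
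$$
[0.24602,0.24883],\qquad[0.3084,0.3165],\qquad[0.34603,0.34863].
$$
So they define a continuous map of the box into itself, and Brouwer's theorem gives a fixed point.

The ranges show that $0<x_5<x_1<x_4<x_3<x_2<1$, that $\ell<D$, and that $w_j-w_{j-1}=2(\ell-x_5)>0$. Hence (4.1) holds, and the intervals above are the true cells. This gives a zero $w^*$ of $F$.

### A.2 Stability

Let $J$ be the Jacobian of $\Gamma$ at $w^*$. Let $t$ be an endpoint of a component of $V_{i-1}\cup V_i\cup V_{i+1}$. The derivative of $\Gamma_i$ in $t$ is $(t-w_i)/M_i$ for a right endpoint and $(w_i-t)/M_i$ for a left endpoint. Each interior endpoint is the mean of two weights.

It follows that for $i\le j-2$, row $i$ has entries in $\{0,1/4\}$, supported on the columns $i\pm1,i\pm2$, and $J_{i,i+1}=1/4$.

We label the last eight units by their offsets $-2,\dots,5$ from $j$. Row $-1$ has entries $1/4$ in columns $-3,-2,0,5$. Row $3$ has entries $1/4$ in columns $1,4$. For the remaining rows, the next table lists $2M_iJ_{ik}$. Blank entries are zero.

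| $i$ | $M_i$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|---|---|---|
| 0 | $D+m$ | $D-x_5$ | $D-x_5$ | $x_5$ | $m$ | | | $y_2+x_5$ | $-y_1$ |
| 1 | $\ell+m+1-y_4$ | | $x_1+\ell$ | $\ell$ | $m$ | $x_1-y_4$ | $x_1-y_4$ | $y_2-x_1$ | $-y_1$ |
| 2 | $m+1-y_3$ | | | | $m$ | | $x_2-y_3$ | $y_2-y_3$ | $x_2-y_1$ |
| 4 | $y_4-m$ | | | $x_4$ | $-m$ | $y_4-x_4$ | $y_4-x_4$ | $x_4-y_2$ | $y_1$ |
| 5 | $y_3-m$ | | | $x_5$ | $-m$ | | $y_3-x_5$ | $y_3-y_2$ | $y_1$ |

Inserting the ranges from A.1 gives these enclosures for $1000J_{ik}$.

| $i$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|---|---|
| 0 | [261,273] | [261,273] | [191,197] | [37,41] | | | [445,459] | −[215,224] |
| 1 | | [455,475] | [238,248] | [34,37] | −[260,275] | −[260,275] | [7,18] | −[195,203] |
| 2 | | | | [44,48] | | [184,194] | −[157,168] | [390,405] |
| 4 | | | [269,275] | −[37,41] | [263,272] | [263,272] | [10,18] | [215,223] |
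| 5 | | | [267,275] | −[52,57] | | [278,289] | [186,200] | [301,313] |

Let $\Lambda$ be the diagonal matrix with entry $1/4$ at offset $1$ and entry $1$ elsewhere. Put $S=\Lambda J+J^{\mathsf T}\Lambda$.

The next table gives upper bounds on $1000|S_{ik}|$. It also defines a positive vector $v$, which we set to $1$ on all earlier units. The sums include the entries $1/2$ of row $-2$ in columns $-4,-3$, and of row $-1$ in column $-3$.

| $i$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $v_i$ | $\sum_k\lvert S_{ik}\rvert v_k\le$ | $2\Lambda_iv_i$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| −2 | | 500 | 523 | | | | | | 1 | 1.973 | 2 |
| −1 | 500 | | 523 | 119 | | | | 250 | 0.90 | 1.787 | 1.8 |
| 0 | 523 | 523 | 394 | 103 | | | 734 | 60 | 1 | 1.992 | 2 |
| 1 | | 119 | 103 | 19 | 25 | 185 | 40 | 108 | 0.85 | 0.399 | 0.425 |
| 2 | | | | 25 | | 194 | 115 | 405 | 0.23 | 0.433 | 0.46 |
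| 3 | | | | 185 | 194 | | 522 | 289 | 0.38 | 0.730 | 0.76 |
| 4 | | | 734 | 40 | 115 | 522 | 36 | 423 | 0.65 | 1.292 | 1.3 |
| 5 | | 250 | 60 | 108 | 405 | 289 | 423 | 626 | 0.65 | 1.262 | 1.3 |

Thus $d_i=2\Lambda_iv_i-\sum_k|S_{ik}|v_k$ is positive for the last eight units. For the earlier units $d_i\ge0$, because their rows of $S$ have at most four nonzero entries, each at most $1/2$.

For any vector $\zeta$, put $g_i=|\zeta_i|/v_i$. Then
$$
\zeta^{\mathsf T}(2\Lambda-S)\zeta\ge\sum_id_iv_ig_i^2+\sum_{i<k}|S_{ik}|v_iv_k(g_i-g_k)^2 .
$$
If the right-hand side vanishes, then $g=0$ on the last eight units. Since $S_{i,i+1}\ge1/4$ for the earlier units, $g=0$ everywhere. So $2\Lambda-S$ is positive definite.

Finally, take $Q(w)=\sum_i\Lambda_i\zeta_i^2/M_i(w^*)$ with $\zeta=w-w^*$. The field $F$ is smooth near $w^*$. Up to a positive normalizing factor,
$$
\langle\nabla Q,F\rangle=-\zeta^{\mathsf T}(2\Lambda-S)\zeta+O(|\zeta|^3).
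$$
This proves Lemma 4.1. ∎

## Appendix B. Technical Proofs for Wide Neighborhoods

Write $H_c=H(\cdot-u_c)$ and $h_*=e^{-\gamma/2}$. On $[-1,1]$ we have $H\ge h_*$ and $|H'|\le\gamma$. For $\gamma\le1$ we also have
$$
|1-H|\le\gamma,\qquad |H''|\le\gamma,\qquad H''=-\gamma+O(\gamma^2),\qquad |H'''|\le3\gamma^2,\qquad H''''=O(\gamma^2).
$$

### B.1 Proof of Lemma 5.1

Let $a_m=\|w^{(m)}\|_\infty$, and mark values after one iteration by $+$. Leibniz's rule gives $a_1^+\le(1-\eta h_*)a_1+\eta\gamma$. For $\gamma\le1$ it also gives
$$
a_2^+\le(1-\eta h_*)a_2+\eta\gamma(1+2a_1),\qquad a_3^+\le(1-\eta h_*)a_3+3\eta\gamma(\gamma+a_1+a_2).
$$
A recursion $a^+\le(1-\eta h_*)a+\eta K$ implies $a(t)\le e^{-h_*\eta_{s+1:t}}a(s)+K/h_*$. This proves the first claim.

For $\gamma\le1$, it also shows that $a_1,a_2,a_3$ remain $O(n^3)$. Now apply it to $a_1,a_2,a_3$ in turn, over three periods of total step size $O(\log(n/\gamma))$ each. This gives (5.1). ∎

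### B.2 Proof of Lemma 5.3

**Geometry of a disordered profile.** Put $f=w-\bar\omega$. We have $\|w''-\gamma k\|_\infty\le\gamma y$. Since the state is disordered, $w'$ vanishes somewhere. Hence
$$
\|w'\|_\infty\le\|w''\|_\infty\le\gamma(|k|+y),\qquad R\le\gamma s(|k|+y),\qquad\|f\|_\infty\le|z|+|k|+y. \tag{B.1}
$$
Since $\nu$ is bounded, this gives $|\Psi_t|=O(\nu^2)$.

We next show that
$$
k^2\le4y^2+6sq. \tag{B.2}
$$
It suffices to show that $|k|>2y$ implies $s>1/6$. By symmetry take $k>0$, so that $\gamma k/2\le w''\le3\gamma k/2$. The top unit is then an end, say $u_b=1$.

Suppose $s\le1/6$. Then $1-2s$ is a lattice point, and both $w(1-2s)$ and $w(1)$ exceed $w(1-s)$. So the minimizer $u^*$ of $w$ lies in $(2/3,1)$. This gives
$$
w(1)-w(u^*)\le\gamma k/12<\gamma k/9\le w(0)-w(u^*),
$$
which contradicts $u_b=1$.

**Averaging over the winner.** Let $\xi=\omega_{t+1}-\bar\omega$. The winner $c$ is $b$ if $\xi>\|f\|_\infty$, and it is $a$ if $\xi<-\|f\|_\infty$. So for any $L$-Lipschitz function $\phi$ on $[0,1]$,
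$$
\big|\mathbb E_t[\phi(u_c)\xi]-\beta\big(\phi(u_b)-\phi(u_a)\big)\big|\le L\|f\|_\infty . \tag{B.3}
$$
In particular $\mathbb E_t[\phi(u_c)\xi]=O(L\nu)$.

The update is $w^+=w+\eta U$, where $U=H_c\,(\xi-f)$. Write $U_z=U(0)$ and $U_k=U''(0)/\gamma$. Leibniz's rule gives
$$
U''=H_c''(\xi-f)-2H_c'w'-H_cw'',\qquad U'''=H_c'''(\xi-f)-3H_c''w'-3H_c'w''-H_cw'''.
$$
Using (5.1), (B.1) and (B.3), we obtain
$$
\begin{aligned}
U_z&=\xi-z+O(\gamma), & \mathbb E_tU_z&=-z+O(\gamma\nu),\\
U_k&=-\xi+z-k+O(\gamma), & \mathbb E_tU_k&=z-k+O(\gamma\nu),\\
U'''/\gamma&=O(\gamma), & \mathbb E_tU'''/\gamma&=-w'''/\gamma+O(\gamma\nu).
\end{aligned} \tag{B.4}
$$
The errors in the last line are measured in $L^2$.

**Drift of the range.** We have $R^+\ge R+\eta\gamma U_R$, where
$$
\gamma U_R=U(u_b)-U(u_a)=\phi(u_c)\big(\xi-f(u_a)\big)-H_c(u_b)R,\qquad\phi(v)=H(u_b-v)-H(u_a-v).
$$
Both $|\phi|$ and $|\phi'|$ are at most $\gamma s$. Also $\phi(u_b)-\phi(u_a)=2(1-H(s))\ge\gamma s^2/2$. So $U_R=O(s)$, and by (B.1) and (B.3),
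$$
\mathbb E_tU_R\ge\frac{\sigma^2}4s^2-3s(|z|+|k|+y)\ge\frac{\sigma^2}8s^2-K(q+y^2),\qquad K=\frac{54}{\sigma^2}.
$$

**Drift of the other terms.** Write $\mathcal AY=\eta^{-1}\mathbb E_t[Y^+-Y]$ and $\varepsilon=(\gamma+\eta)(\nu^2+\eta)$. By (B.4),
$$
\begin{aligned}
\mathcal A(2k^2+kz)&=(4k+z)\,\mathbb E_tU_k+k\,\mathbb E_tU_z+\eta\,\mathbb E_t[2U_k^2+U_kU_z]\\
&=z^2+2kz-4k^2+\sigma^2\eta+O(\varepsilon)\ \ge\ q/2-7k^2+\sigma^2\eta-O(\varepsilon),\\
\mathcal A(q^2)&=4q(-z^2+kz-k^2)+O(\varepsilon)\ \le\ -2q^2+O(\varepsilon),\\
\mathcal A(y^2)&=-2y^2+O(\varepsilon).
\end{aligned}
$$

**Conclusion.** Let $\Delta$ be the increment of $\Psi$, with the increment of $R/\gamma$ replaced by its lower bound $\eta U_R$. Choose $A=2K+2$ and $B=(84A)^2/\sigma^2$. Then $42Asq\le\sigma^2s^2/16+Bq^2$ and $2B\ge K+28A+1$. Adding the four drifts and using (B.2) gives
$$
\eta^{-1}\mathbb E_t\Delta\ge\frac{\sigma^2}{16}s^2+q+y^2+\sigma^2\eta-O(\varepsilon).
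$$
The implicit constant depends only on $\sigma^2$. So the right-hand side is at least $c_1(\nu^2+\eta)$ once $\gamma$ and $\eta$ are small enough.

Finally, (B.4) and $U_R=O(s)$ give $|\Delta|=O(\eta\nu+\eta^2)$. This implies the bound on $\Delta^2$. ∎

### B.3 Proof of Theorem 5.4

By Lemma 5.1, the profile is $L$-Lipschitz at all times considered, with $L=2\gamma/h_*$. We prescribe three runs of inputs.

*First run.* Take inputs in $[1/3,2/3]$ until their step sizes sum to at least $h_*^{-1}\log4$. All weights then lie in $[1/4,3/4]$.

*Second run.* Put
$$
\kappa=\gamma h_*/10,\qquad T_1=4L/\kappa+4,\qquad\Pi_*=e^{-2(T_1+1)},\qquad\theta=\frac{\Pi_*}{2(T_1+2)^2}.
$$
Take inputs in $[1-\theta,1]$, with step sizes summing to a value in $[T_1,T_1+1]$. Let $w$ be the state at the start of this run, let $b$ be its top unit, and write $h_i=H(u_i-u_b)$. As long as $b$ wins,
$$
1-X(i)=\Pi(h_i)(1-w_i)+e(h_i),
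$$
where
$$
\Pi(x)=\prod_t(1-\eta_tx),\qquad e(x)=\sum_t\eta_tx(1-\omega_t)\prod_{t'>t}(1-\eta_{t'}x).
$$
Since $\Pi\ge\Pi_*$ and $e\ge0$, all weights stay below $1-\theta$. So $b$ keeps winning by (P).

We have $|e'|\le\theta(T_1+2)^2=\Pi_*/2$. For $h_i>h_k$ we also have $\Pi(h_k)\ge\Pi(h_i)\big(1+T_1(h_i-h_k)\big)$.

Consider two units whose midpoint $(u_i+u_k)/2$ is at least $1/10$ from $u_b$, with $u_i$ the nearer to $u_b$. Then $h_i-h_k\ge\kappa|u_i-u_k|$. At the end of the run,
$$
X(i)-X(k)\ge(h_i-h_k)\Big[\Pi(h_i)\Big(\frac{T_1}4-\frac L\kappa\Big)-\frac{\Pi_*}2\Big]>0. \tag{B.5}
$$

Assume by symmetry that $u_b\ge1/2$.

- If $u_b\ge0.6$, then (B.5) makes unit $1$ the bottom unit.
- If $u_b<0.6$, every other unit with $u_i\le0.8$ is above unit $1$, and every other unit with $u_i\ge0.4$ is above unit $n$.

In both cases the bottom unit is an end at distance at least $0.4$ from $u_b$. Relabel it as unit $1$. By (B.5), adjacent pairs with midpoint at most $0.1$ are increasing.

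*Third run.* Repeat the second run with inputs in $[0,\theta]$. All weights are at least $1/4$ at its start, so the same argument applies, with unit $1$ as the winner. Adjacent pairs with midpoint at least $0.1$ become increasing. The others stay increasing by (P), so the map is ordered.

The total step size of the three runs, and the probabilities of the three intervals, depend only on $\gamma$ and $\mu$. This proves (3.1). The bound on $\mathbb E\tau$ follows as in Theorem 3.2. ∎
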